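# Optimal Reuse in Black-Box Symbolic Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Optimizing SMT solvers are routinely asked for the separate maxima of many objective functions over one formula. Since the SYMBA algorithm of Li et al., they have handled these objectives together, so that work done for one can be reused for the others. We ask how many solver calls such reuse can save.

We answer this question for deterministic algorithms that assert the formula once and treat the solver as a black box that may return any model. Suppose that there are $n$ objectives with $w$-bit values, and that some $c$ models together attain all $n$ maxima. We prove that the optimal worst-case number of calls is
$$\Theta\Big(c\log\frac{2n}{c}+\frac{cw}{\log 2c}+\min\Big\{cw,\ n+\frac{nw}{\log 2nw}\Big\}\Big)$$
for all $n$, $c$ and $w$. The bound is achieved without knowing $c$. For $w\ge\log n$, reuse saves a factor of order $\log n$ over separate binary searches even if no model is useful to two objectives. We also determine the exact trade-off between satisfiable and unsatisfiable answers, and the leading constant as $w\to\infty$. For example, two objectives asymptotically cost $1.44$ times as much as one.

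**Keywords** optimization; satisfiability modulo theories; symbolic abstraction; query complexity

## 1. Introduction

Optimization has become a standard service of SMT solvers [4, 12]. Program analyzers are among its main clients, and they seldom want a single optimum. To compute a best abstract transformer for octagons over $d$ variables, for instance, one maximizes $2d^2$ objectives, each independently, over the same formula $\varphi$.

Li, Albarghouthi, Kincaid, Gurfinkel and Chechik [9] designed SYMBA for this workload. SYMBA keeps a vector $U$ of lower bounds, one per objective. Its GLOBALPUSH rule asks the solver for a model that improves *some* bound, and then uses that model to update *all* of them. Li et al. report that turning this reuse off increases the number of SMT queries by 15%. Later tools also process objectives jointly [4, 12, 17]. To our knowledge, however, it has not been asked how large the saving can be made, or what it depends on. In this paper, we determine it up to a constant factor.

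***The Cost of Many Objectives*** Consider $n$ objectives with values in $\{0,\dots,2^w-1\}$. Separate binary searches take $nw$ calls. One expects reuse to help when a model can be good for many objectives at once. We therefore define the *witness number* of an instance as the least number of models that together attain all $n$ maxima. It lies between $1$ and $n$.

Let $Q(n,c,w)$ be the optimal worst-case number of calls on instances with witness number at most $c$. Algorithms are deterministic, each call conjoins a constraint with a single copy of $\varphi$, and the solver chooses which model to return (Sec. 3.1). All logarithms are binary.

**Theorem 1.** *For all $1\le c\le n$ and $w\ge1$, with absolute implied constants,*
$$Q(n,c,w)=\Theta\Big(c\log\frac{2n}{c}+\frac{cw}{\log 2c}+\min\Big\{cw,\ n+\frac{nw}{\log 2nw}\Big\}\Big).$$
*The upper bound is achieved by one algorithm that is correct on all instances and is not given $c$.*

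The formula reflects two kinds of reuse. Sharing *models* replaces $n$ by roughly $c$. Sharing *unsatisfiable answers* saves a logarithmic factor, and needs no relation between the objectives.

The two savings combine only at very high precision. For $\log(2n/c)\le w\le 2^{n/c}/(2n)$, each bit of precision costs $\Theta(c)$ calls. Once $w\ge(2c)^{n/c}$, it costs $\Theta(c/\log 2c)$. The reason is that a solver can hide for a long time which objectives are attained together.

***Contributions*** Within this model, we give:

- GUIDED, a strengthening of GLOBALPUSH that makes $O(c(w+\log(2n/c)))$ calls. It is optimal up to a constant factor whenever $n\ge c\min\{w,\log 2nw\}$.
- SHARED, which makes at most $2n\lceil w/\log(n+1)\rceil$ calls on every instance. For each budget of unsatisfiable answers, it can be tuned to use exactly the optimal worst-case number of models.
- BLOCKS, which combines both kinds of reuse at high precision. For fixed $n$ and $c$ and growing $w$, it attains the optimum $(1+o(1))\,w/\log\rho_c$, where $\rho_c>1$ solves $\rho^c=\rho^{c-1}+1$.
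- Matching lower bounds. They hold for formulas of linear real arithmetic (LRA), even if the algorithm knows the atoms of $\varphi$ and may assert arbitrarily large constraints.

We count calls, and make no claim about the time the solver spends on them.

***Organization*** Sec. 2 illustrates the two kinds of reuse. Sec. 3 presents the algorithms and Sec. 4 the lower bounds. Sec. 5 discusses related work, and Sec. 6 concludes.

## 2. Reuse by Example

### 2.1 Sharing Models

Let $\varphi\equiv\bigwedge_{i\le n}(x_i=0\vee x_i=1)$, with objectives $x_1,\dots,x_n$. One model attains every maximum. Yet the solver may answer GLOBALPUSH with the unit vectors, one at a time, so that $n$ calls are needed.

The remedy is to ask for a large *total* improvement,
$$\sum_i\max(0,x_i-U_i)\ge\tau,$$
and to halve $\tau$ whenever this is unsatisfiable. Now $O(\log n)$ calls suffice, whichever models are returned.

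Small witness numbers also arise for relational objectives. Suppose that $d\ge2$ variables range independently over bounded integer intervals, and take the octagon objectives $\pm x_i$ and $\pm x_i\pm x_j$. Label the variables with distinct strings of $\lceil\log d\rceil$ bits. For each bit position, take the two corners of the box in which that bit decides which variables are high. Add the all-high and all-low corners. These $2\lceil\log d\rceil+2$ models attain all $2d^2$ maxima. For $w$-bit objectives, the procedure above will therefore need only $O((w+\log d)\log d)$ calls, without being told that the variables are independent.

### 2.2 Sharing Unsatisfiable Answers

Now take eight objectives with values in $\{0,\dots,15\}$, and suppose that no model makes two of them positive. Separate binary searches take 32 calls.

Instead, give each objective a threshold and ask whether any objective reaches its threshold. All thresholds start at $15$. Successive unsatisfiable answers lower them to $10$, $6$, $3$ and $1$. Suppose that a model shows $t_1\ge10$ at the second of these stages. Then the maximum of $t_1$ lies in $\{10,\dots,14\}$. Its threshold becomes $14$, and drops by one with each further unsatisfiable answer.

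Each objective is settled after at most two models of its own, and all are settled after five unsatisfiable answers. The search takes at most $5+8\cdot2-1=20$ calls. The thresholds are deliberately high because an unsatisfiable answer helps all eight searches, while a model helps only one.

## 3. The Algorithms

### 3.1 Definitions

***Instances*** Let $N=2^w$ and $[n]=\{1,\dots,n\}$. An *instance* is a satisfiable formula $\varphi$ with objectives $T=(t_1,\dots,t_n)$ whose values on models of $\varphi$ lie in $\{0,\dots,N-1\}$. As in [9], $p^T$ is the vector of objective values of a model $p$, and $\max$ acts on vectors pointwise. The goal is to compute the *optimal solution* $k$, where $k_i=\max_{p\models\varphi}t_i(p)$.

A set $B\subseteq[n]$ is *attainable* if some model $p$ has $t_i(p)=k_i$ for all $i\in B$. Singletons are attainable, and so are subsets of attainable sets. The witness number is the least number of attainable sets that cover $[n]$.

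This setting includes bit-vector objectives. It also includes real objectives with a known range $[a,a+2^w\varepsilon)$, optimized to accuracy $\varepsilon$: replace $t$ by $\lfloor(t-a)/\varepsilon\rfloor$. The rounded objective is definable in LRA with $w$ fresh 0/1 variables, and rounding cannot increase the witness number.

***Black-Box Algorithms*** An algorithm is deterministic. It is given $w$, the objectives, and the variables and atoms of $\varphi$, but not the Boolean structure of $\varphi$. A *call* supplies a constraint $\psi$, which may use fresh variables. The solver returns an arbitrary model of $\varphi\wedge\psi$, or UNSAT if there is none. This describes a solver in which $\varphi$ is asserted once and constraints are pushed and popped.

$Q(n,c,w)$ is the least number of calls within which some algorithm finds $k$, on every instance with witness number at most $c$ and for every behaviour of the solver.

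### 3.2 GUIDED: Sharing Models

Let $\mathsf{gain}_U=\sum_i\max(0,t_i-U_i)$. The state of GUIDED is a pair $\langle U,\tau\rangle$, initially $U=0$ and $\tau=2^{w+\lceil\log n\rceil-1}$. While $\tau\ge1$, one call decides which of two rules applies:

$$\frac{p\models\varphi\wedge\mathsf{gain}_U\ge\tau}{\langle U,\tau\rangle\to\langle\max(U,p^T),\tau\rangle}\ \text{PUSH}\qquad\quad\frac{\varphi\wedge\mathsf{gain}_U\ge\tau\ \text{ is UNSAT}}{\langle U,\tau\rangle\to\langle U,\tau/2\rangle}\ \text{HALVE}$$

**Theorem 2.** *GUIDED ends with $U=k$. If the witness number is at most $c$, where $c\le n$, it makes at most*
$$2c\big(w+\log(4n/c)\big)+w+\lceil\log n\rceil=O\big(cw+c\log(2n/c)\big)$$
*calls.*

*Proof.* Two properties hold initially and are preserved by both rules: $U\le k$, and every model has gain less than $2\tau$. At the end $\tau=1/2$, so all gains are zero and $U=k$. HALVE is applied $w+\lceil\log n\rceil$ times.

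Let $G=\sum_i(k_i-U_i)$. Then $G<nN$. Also, $G$ is at most the sum of the gains of $c$ models that attain all maxima, so $G<2c\tau$. Each PUSH lowers $G$ by at least $\tau$. Hence PUSH is applied at most $\min\{2c,nN/\tau\}$ times for each value of $\tau$. At most $w+\log(2n/c)$ values of $\tau$ satisfy $\tau\le nN/c$. The larger values contribute a geometric sum below $2c$. ∎

### 3.3 SHARED: Sharing Unsatisfiable Answers

SHARED takes integers $u,h\ge1$ with $\binom{u+h}{u}\ge N$. Its state consists of a vector $U$, a common counter $u'$, and a counter $h_i$ for each objective. Initially $U=0$, $u'=u$ and $h_i=h$. While $u'>0$ and some $h_i>0$, it calls the solver with
$$\bigvee_{i:\,h_i>0}t_i\ge U_i+\delta_i,\qquad\text{where }\delta_i=\binom{u'+h_i-1}{u'-1}.$$
On UNSAT, it decrements $u'$. Otherwise, it picks an $i$ whose disjunct holds in the model, adds $\delta_i$ to $U_i$, and decrements $h_i$.

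**Theorem 3.** *SHARED ends with $U=k$. It receives at most $u$ UNSAT answers and at most $nh$ models, and makes at most $u+nh-1$ calls. For suitable $u$ and $h$, it makes at most $2n\lceil w/\log(n+1)\rceil$ calls.*

*Proof.* The invariant is
$$U_i\le k_i<U_i+\binom{u'+h_i}{u'}\qquad\text{for all }i.$$
An UNSAT answer preserves it by the choice of $\delta_i$, and a model preserves it by Pascal's rule. At the end, all the binomial coefficients equal $1$. The counters bound the two kinds of answers, and at most $(u-1)+(nh-1)$ calls precede the last one.

For the final claim, take $h=\lceil w/\log(n+1)\rceil$ and $u=nh$. Then $\binom{u+h}{h}\ge(n+1)^h\ge N$. ∎

### 3.4 BLOCKS: Combining the Two

If we knew a partition of $[n]$ into $c$ attainable sets, we could apply SHARED to the $c$ sums of their objectives. BLOCKS guesses the sets and checks the guess after every $\beta$ bits of progress. It considers only sets of size at most $\sigma$, which limits the number of wrong guesses.

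The state consists of an integer vector $U$, a power of two $D$, and a family $\mathcal F$ of sets. The invariant is $U_i\le k_i<U_i+D$ for all $i$. Initially $U=0$, $D=N$, and $\mathcal F$ contains all nonempty subsets of $[n]$ of size at most $\sigma$. While $D>1$, BLOCKS performs the following *round*, with $D'=\max(1,D/2^\beta)$.

1. Choose a smallest cover $B_1,\dots,B_g$ of $[n]$ by members of $\mathcal F$.
2. Use SHARED to maximize the $g$ objectives
$$f_j=\Big\lfloor\frac1{D'}\sum_{i\in B_j}\max(0,t_i-U_i)\Big\rfloor,$$
whose values have $\beta+\lceil\log\sigma\rceil$ bits. With $g$ more calls, obtain a model $p_j$ maximizing each $f_j$.
3. Let $U'=\max(U,p_1^T,\dots,p_g^T)$, and call the solver with $\bigvee_i t_i\ge U'_i+D'$. On UNSAT, replace $(U,D)$ by $(U',D')$. Otherwise, pick an $i$ whose disjunct holds, and delete from $\mathcal F$ a set $B_j$ containing $i$.

Step 1 makes no calls, although it may take time exponential in $n$.

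**Lemma 1.** *BLOCKS ends with $U=k$ after at most $\lceil w/\beta\rceil+(en/\sigma)^\sigma$ rounds. If the witness number is at most $c$, then every round has $g\le\min\{n,c+n/\sigma\}$, and $g\le c$ when $\sigma=n$.*

*Proof.* We show that no attainable set is deleted. If $B_j$ is attainable, the maximum of $f_j$ is $\lfloor\sum_{i\in B_j}(k_i-U_i)/D'\rfloor$. Since $p_j$ attains this maximum,
$$\sum_{i\in B_j}\big(k_i-\max(U_i,t_i(p_j))\big)<D'.$$
All terms are nonnegative, so $k_i<U'_i+D'$ for every $i\in B_j$. Thus Step 3 cannot delete $B_j$.

Partition $[n]$ into at most $c$ attainable sets, and cut each into as few pieces of size at most $\sigma$ as possible. This cover is always available in Step 1, which gives the bounds on $g$.

Step 3 preserves the invariant. At most $\lceil w/\beta\rceil$ rounds reduce $D$. Each other round deletes a member of $\mathcal F$, whose initial size is at most $(en/\sigma)^\sigma$. ∎

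**Theorem 4.** *Let $w\ge(en)^2$. Let $\beta=\lceil\sqrt w\rceil$, and let $\sigma$ be the largest integer in $[n]$ with $(en/\sigma)^\sigma\le\sqrt w$. On instances with witness number at most $c$, BLOCKS makes $O(cw/\log 2c+nw/\log 2nw)$ calls.*

*Proof.* The function $F(x)=x/\log(x+1)$ is increasing and subadditive for $x>0$. There are at most $2\beta$ rounds. Since $g,\sigma\le n\le\beta$, Thm. 3 shows that each round takes $O(\beta F(g))$ calls. If $\sigma=n$, the total is $O(wF(c))$, as required.

Otherwise the total is $O(wF(c)+wF(n/\sigma))$. By the maximality of $\sigma$,
$$\tfrac12\log w<(\sigma+1)\log\frac{en}{\sigma+1}\le2\sigma\log\frac{en}{\sigma}\le4\sigma\log\Big(\frac n\sigma+1\Big).$$
Hence $F(n/\sigma)<8n/\log w\le16n/\log 2nw$. ∎

## 4. The Limits of Reuse

All our hard instances have the same form. The variables are $z_{ij}$, for $i\in[n]$ and $0\le j<w$, and the objectives are $t_i=\sum_j2^jz_{ij}$. The formula says that each $z_{ij}$ is $0$ or $1$, and that $(t_1,\dots,t_n)$ belongs to a nonempty set $S\subseteq\{0,\dots,N-1\}^n$. It can be written with the atoms $z_{ij}=0$ and $z_{ij}=1$ alone, so the algorithm's input does not depend on $S$.

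We identify the instance with $S$, and a constraint $\psi$ with the set of vectors at which it can be satisfied. The solver assigns fresh variables as a function of $\psi$ and the returned vector only. We write $e_i$ for the $i$-th unit vector.

A sequence of answers is *ambiguous* if it is correct for two instances that have witness number at most $c$ and different optimal solutions. An algorithm cannot stop while its answers are ambiguous.

### 4.1 Objectives That Share No Models

We start with a counting argument.

**Lemma 2.** *$Q(n,c,w)\ge\log(n(N-1)+1)$ and $Q(n,c,w)\ge cw/\log(c+1)$.*

*Proof.* Fix $g$ chains of vectors, each starting at $0$. Consider the instances that are unions of one nonempty initial segment from each chain. If $\psi$ meets such an instance, the solver can return the least element of $\psi$ on one of the chains. So each call has at most $g+1$ possible answers.

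A single maximal chain gives $n(N-1)+1$ instances with witness number $1$. The first $c$ coordinate axes give $N^c$ instances with witness number at most $c$. In both families, the optimal solutions are distinct. ∎

An adversary gives sharper results. For a real vector $z\in[0,N-1]^n$, let
$$S_z=\{ve_i: i\in[n],\ v\in\mathbb Z,\ 0\le v\le z_i\}.$$
The *axis adversary* keeps vectors $a$ and $\ell$, initially with $a=0$, such that its answers are correct for every $S_z$ with $a\le z\le a+\ell$. For each call it chooses a vector $\delta$ with $0\le\delta\le\ell$, and proceeds as follows.

- If $\psi$ misses $S_{a+\delta}$, it answers UNSAT and sets $\ell:=\delta$.
- Otherwise, it returns some $ve_i\in\psi\cap S_{a+\delta}$, and sets $a_i:=a_i+\delta_i$ and $\ell_i:=\ell_i-\delta_i$.

For $c=n$, the answers are ambiguous as long as some $\ell_i\ge1$.

**Theorem 5 (Exact trade-off).** *Let $u\ge1$, and let $h$ be the least integer with $\binom{u+h}{u}\ge N$. Some algorithm solves all instances with at most $u$ UNSAT answers and at most $M$ models if and only if $M\ge nh$.*

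*Proof.* Thm. 3 gives sufficiency. For necessity, the axis adversary keeps counters $u'$ and $h_i$, initially $u$ and $h$. It maintains
$$\ell_i=\binom{u'+h_i-1}{u'}\ \text{ if }h_i\ge1,\qquad \ell_i=0\ \text{ if }h_i=0.$$
Initially $\ell_i\le N-1$, by the minimality of $h$.

While $u'\ge1$, it takes $\delta_i=\binom{u'+h_i-2}{u'-1}$ if $h_i\ge1$, and $\delta_i=0$ otherwise. An UNSAT answer decrements $u'$. A model on axis $i$ decrements $h_i$ if $h_i\ge1$, which preserves the formula for $\ell_i$ by Pascal's rule.

Once $u'=0$, it takes $\delta=0$. Then a model changes nothing, and an UNSAT answer exceeds the budget. Until $nh$ models have been returned, some $h_i\ge1$, and hence some $\ell_i\ge1$. ∎

In other words, in the worst case over all instances, $n$ objectives share their UNSAT answers perfectly and their models not at all.

**Theorem 6 (Exact rate).** *Let $\rho_c>1$ solve $\rho^c=\rho^{c-1}+1$. Then $Q(n,c,w)>\log(N-1)/\log\rho_c$. For fixed $n$ and $c$, as $w\to\infty$,*
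$$Q(n,c,w)=(1+o(1))\,\frac{w}{\log\rho_c}.$$

*Proof.* Write $\rho=\rho_c$, so that $\rho^{-1}+\rho^{-c}=1$. Run the axis adversary on the first $c$ axes, with $\ell_i=N-1$ initially and $\delta=\ell/\rho$ throughout. Either answer divides $\prod_{i\le c}\ell_i$ by exactly $\rho^c$. The algorithm cannot stop until this product is below $1$, which proves the lower bound.

For the upper bound, we first tune SHARED for $c$ objectives. For $r\ge0$, let $u_r=\lfloor(r+1)/\rho\rfloor$, $h_r=r-u_r$ and $E_r=u_r+ch_r$. The number $u_r$ is a mode of the binomial distribution with parameters $r$ and $1/\rho$. Therefore
$$\binom r{u_r}\rho^{-E_r}\ge\frac1{r+1}\ge\frac1{E_r+1}.$$
The sequence $E_r$ starts at $0$ and grows by $1$ or $c$ at each step. So the first $r$ with $\rho^{E_r}/(E_r+1)\ge2^v$ has $E_r=(1+o(1))v/\log\rho$ as $v\to\infty$. With parameters $u_r$ and $h_r$, SHARED maximizes up to $c$ objectives of $v$ bits in fewer than $E_r$ calls.

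Use this version of SHARED in BLOCKS, with $\sigma=n$ and $\beta=\lceil\sqrt w\rceil$. By Lemma 1, there are at most $w/\beta+O(1)$ rounds, each with at most $(1+o(1))\beta/\log\rho$ calls. ∎

***Example*** The number $\rho_2$ is the golden ratio, so two objectives asymptotically cost about $1.44w$ calls. The benchmarks of [9] have 56 objectives on average. For $n=c=56$ and $w=32$, separate binary searches take 1,792 calls. SHARED with $u=118$ and $h=6$ takes at most 453, and Thm. 6 shows that at least 419 are necessary.

### 4.2 Hiding the Witnesses

When $c<n$, an adversary must return unhelpful models while leaving room for $c$ very helpful ones. Ours will choose the helpful ones only after the algorithm has finished.

Before each call, or *step*, the adversary declares certain vectors *cheap*. A vector is *excluded* if it belongs to a constraint that has already been answered UNSAT. The adversary returns a cheap, non-excluded vector of $\psi$ if one exists. Otherwise it answers UNSAT.

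**Lemma 3.** *Suppose that every returned vector is cheap at all later steps. Let $S$ be nonempty and consist of the returned vectors together with some vectors that are cheap at every UNSAT step. Then all answers are correct for $S$.*

*Proof.* Only UNSAT answers can be wrong. Suppose that $y\in S$ belongs to a constraint answered UNSAT, and let $j$ be the first such step for $y$. At step $j$, $y$ is not excluded, so it is not cheap. Thus $y$ is a returned vector, and it was not returned before step $j$. But after step $j$ it is excluded, a contradiction. ∎

**Lemma 4.** *For $c\ge2$, $Q(n,c,w)=\Omega(c\log(2n/c))$.*

*Proof.* Let $R$ be the set of coordinates that are zero in all vectors returned so far. Declare a vector cheap if it is a 0/1 vector with at most $\lceil|R|/c\rceil$ ones in $R$. Returned vectors remain cheap.

Suppose that $R$ still contains a coordinate $i$. List the coordinates outside $R$ in the order in which they left it, and append $i$. Deal this list cyclically into $c$ sets. Every earlier value of $R$ meets the list in a suffix, so the indicator vectors of these sets were cheap at every step. The same holds if $i$ is omitted. Lemma 3 now gives two instances with witness number at most $c$ that disagree on $k_i$. So the algorithm must continue until $R$ is empty.

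Let $\Psi=\sum_{j=1}^{|R|}1/\lceil j/c\rceil$. A step removes at most $\lceil|R|/c\rceil$ terms from this sum. As $c\ge2$, each removed term has $j\ge|R|/2$, so $\Psi$ drops by at most $2$. Initially,
$$\Psi\ge\sum_{j=1}^n\frac c{j+c}\ge c\ln\Big(1+\frac n{2c}\Big).\qquad∎$$

### 4.3 The Sinking Adversary

We now show that the two kinds of reuse do not combine at moderate precision. Assume $c\ge257$, and set
$$m=\Big\lfloor\frac{c-1}2\Big\rfloor,\quad s=\frac nm,\quad q=\frac{64}m\le\frac12,\quad\lambda=\min\{w,\log 2nw\},\quad b=24s+8\lambda.$$

Before step $j$, the adversary has an integer vector $U^j$ of floors and a real vector $O^j$ of ceilings. Initially $U^1_i=0$ and $O^1_i=N$. The *price* of an integer $v<O^j_i$ in coordinate $i$ is
$$\pi^j_i(v)=\begin{cases}0&\text{if }v\le U^j_i,\\[2pt] 1+\log\dfrac{\lceil O^j_i\rceil-U^j_i}{\lceil O^j_i\rceil-v}&\text{otherwise.}\end{cases}$$
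A vector $y$ is cheap at step $j$ if $y_i<O^j_i$ for all $i$ and $\sum_i\pi^j_i(y_i)\le b$.

If step $j$ returns $y$, then $U^{j+1}=\max(U^j,y)$. Otherwise $U^{j+1}=U^j$. In *both* cases, every ceiling sinks:
$$O^{j+1}=O^j-q\,(O^j-U^{j+1}).$$
Floors never fall, ceilings never rise, and $U^j_i<O^j_i$ always holds. In particular, returned vectors remain cheap.

The purpose of sinking is to make the final floors cheap in retrospect. A final floor was expensive at step $j$ only if it lies close to the ceiling of that step. Since the ceiling keeps sinking, that floor must have been raised soon after step $j$. Only a few floors can be raised in a short time, so expensive coordinates are rare and can be spread over the witnesses. Lemma 5 makes this precise. We write $k|_B$ for the vector that agrees with $k$ on $B$ and is zero elsewhere.

**Lemma 5.** *Run the adversary for $J\le nw$ steps, and let $k=U^{J+1}$.*

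1. *If $0\le v<O^{J+1}_i$ is an integer, then $\pi^j_i(v)\le b/2$ at every UNSAT step $j$.*
2. *There is a partition of $[n]$ into at most $2m$ sets $B$ such that each $k|_B$ is cheap at every UNSAT step.*

*Proof.* See the appendix. ∎

**Theorem 7.** *For $c\ge257$,*
$$Q(n,c,w)\ge\frac{nw}{304s+16\lambda}=\Omega\Big(\min\Big\{cw,\ n+\frac{nw}{\log 2nw}\Big\}\Big).$$

*Proof.* Consider the potential $\Phi=\sum_i\log(1+O_i-U_i)$. Initially $\Phi=n\log(N+1)\ge n+nw/2$.

For $U_i<v$, the ratio $(z-U_i)/(z-v)$ decreases as $z>v$ grows. Since $1+O_i\ge\lceil O_i\rceil$, raising $U_i$ to $v$ lowers $\Phi$ by at most the price of $v$. Sinking lowers each term of $\Phi$ by at most $-\log(1-q)\le2q$. One step therefore lowers $\Phi$ by at most
$$b+2qn=152s+8\lambda.$$

After $J<nw/(304s+16\lambda)$ steps, we still have $\Phi>n$. With $k=U^{J+1}$, some coordinate $i$ then satisfies $k_i+1<O^{J+1}_i$. Let $S$ consist of the returned vectors and the vectors $k|_B$ of Lemma 5, and let $S'=S\cup\{(k_i+1)e_i\}$. By Lemmas 3 and 5, the answers are correct for both instances. Their optimal solutions are $k$ and $k+e_i$, and their witness numbers are at most $2m+1\le c$. So the answers are ambiguous.

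The asymptotic form follows from $s\le3n/c$ and $nw/\lambda=\max\{n,\ nw/\log 2nw\}$. ∎

We can now prove the main theorem.

*Proof of Thm. 1.* For the upper bound, run two algorithms with alternating calls, and stop when either finishes. The first is GUIDED, which makes $O(c\log(2n/c)+cw)$ calls. The second is BLOCKS if $w\ge(en)^2$, and SHARED otherwise. In the latter case $\log 2nw=O(\log(n+1))$. By Thms. 3 and 4, the second algorithm makes
$$O\Big(\frac{cw}{\log 2c}+n+\frac{nw}{\log 2nw}\Big)$$
calls. Neither algorithm uses $c$, and the smaller of the two bounds has at most the claimed order.

For the lower bound, suppose first that $c\le256$. The claimed expression is then $O(\log 2n+w)$, and the first bound of Lemma 2 applies. For $c\ge257$, its three terms are given by Lemma 4, Lemma 2 and Thm. 7, respectively. ∎

## 5. Related Work

Our results touch on multi-objective SMT solving, symbolic abstraction, batched satisfiability, and classical search problems.

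***Multiple Objectives in SMT*** The problem and the idea of reuse come from SYMBA [9]. OptiMathSAT [12] and νZ [4] also optimize independent objectives together. The procedure of [12] requires each new assignment to improve at least one objective, as GLOBALPUSH does, and then applies a linear optimizer. These tools compute exact rational optima and detect unboundedness, whereas our upper bounds assume a known range and precision. Our lower bounds apply to any deterministic black-box optimizer for LRA, including SYMBA. They do not apply to procedures built into the solver.

***Symbolic Abstraction*** Reps et al. [11] compute best abstractions by joining models, and Thakur et al. [14] refine a lower and an upper approximation together. SHARED follows the latter pattern, with a particular choice of intermediate bounds. For bit-vectors, Nadel and Ryvchin [10] fix an objective one bit at a time. Yao et al. [17] compute intervals and polyhedra with shared solver queries, and Wang et al. [15] distribute the bits of different objectives among parallel workers. Bitwise and midpoint searches give a guarantee of $O(nw)$ calls. We know of no earlier guarantee of smaller order for $n$ arbitrary $w$-bit objectives over one copy of the formula.

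***Batched Satisfiability*** The case $w=1$ asks which of $n$ predicates are consistent with $\varphi$. Siow et al. [13] study this problem and record a bound of $\min(r+1,n)$ calls for disjunctive querying, where $r$ predicates are consistent. That method can take $n$ calls even when $c=1$. In terms of $n$ and $c$, Thm. 1 gives the optimal order, $c\log(2n/c)$.

Janota and Marques-Silva [7] compute backbones with logarithmically many calls when the formula may be replicated. Replication matters here too. Giving each objective its own renamed copy of $\varphi$ reduces the witness number to $1$, at the price of a formula $n$ times as large.

***Covering and Search*** The ingredients of our first two algorithms are classical. GUIDED is Wolsey's greedy algorithm for submodular covering [16], with decreasing thresholds as in Badanidiyuru and Vondrák [2]. The recurrence in Lemma 4 is the familiar one for greedy set cover. For a single objective, SHARED is the binomial search of the egg-dropping puzzle; see Bentley and Brown [3]. The constant $\rho_c$ is known from searching with comparisons whose outcomes have unequal costs [6, 8]. Our calls are disjointness queries in the sense of Angluin [1], and the appendix uses Chernoff's exponential-moment method [5].

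What we add is the use of a common UNSAT budget across objectives, the combination of the two techniques in BLOCKS, and the matching lower bounds, above all Thm. 7.

## 6. Conclusions and Future Work

We determined, up to a constant factor, how many calls a deterministic black-box algorithm needs to maximize $n$ objectives of $w$ bits over one copy of a formula, as a function of the witness number. The result suggests two changes to multi-objective optimizers: ask for a large total improvement, and set thresholds high enough that most answers are UNSAT.

Several questions remain. We have not implemented the algorithms, and their calls may be harder than those of GLOBALPUSH, so their effect on running time needs to be measured. It would also be useful to know the witness numbers of real workloads. Finally, the adversaries of Secs. 4.2 and 4.3 build the instance during the run, and we do not know whether their bounds hold for randomized algorithms.

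## 7. Appendix

***Proof of Lemma 5*** For $U^j_i<v<O^j_i$, the ratio $(z-U^j_i)/(z-v)$ decreases as $z>v$ grows. Hence
$$\pi^j_i(v)\le1+\log\frac{O^j_i-U^j_i}{O^j_i-v}.\tag{1}$$

*Part 1.* Let $j$ be an UNSAT step. Then $U^{j+1}=U^j$ and $v<O^{j+1}_i$, so $O^j_i-v>q(O^j_i-U^j_i)$. By (1),
$$\pi^j_i(v)\le1+\log(1/q)\le1+\log n.$$
Also $\pi^j_i(v)\le1+w$, because the fraction defining the price has numerator at most $N$ and denominator at least $1$. Thus $\pi^j_i(v)\le1+\lambda\le b/2$.

*Part 2.* We have $k_i<O^j_i$ for all $i$ and $j$, so only the prices need to be checked. Write $P^j_i=\pi^j_i(k_i)$.

We first show that, at every UNSAT step $j$,
$$\sum_i\big(2^{P^j_i/2}-1\big)\le n+\frac{4b}q.\tag{2}$$
Suppose that $P^j_i>0$. Then the floor of coordinate $i$ is raised after step $j$. Let $j+r$, with $r\ge1$, be the first step at which this happens. Until then the floor is constant, so
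$$k_i<O^{j+r}_i=U^j_i+(1-q)^r(O^j_i-U^j_i).$$
Since $1-(1-q)^r\ge1-e^{-rq}\ge\frac12\min\{1,rq\}$, inequality (1) gives
$$2^{P^j_i/2}\le\frac2{\sqrt{\min\{1,rq\}}}.$$
Coordinates with $rq\ge1$ therefore contribute at most $1$ each to (2). Raising a floor has price at least $1$, so at most $b$ coordinates share any one value of $r$. The coordinates with $rq<1$ thus contribute at most
$$\sum_{1\le r<1/q}\frac{2b}{\sqrt{rq}}\le\frac{4b}q.$$
This proves (2).

Call an UNSAT step $j$ *new for $i$* if it is the first UNSAT step, or if $P^j_i$ differs from its value at the preceding UNSAT step. The price $P^j_i$ can change only when the integer $\lceil O^j_i\rceil-U^j_i\in\{1,\dots,N\}$ decreases. Hence at most $\min\{N,J\}\le2^\lambda$ steps are new for $i$.

Now colour the coordinates independently and uniformly with $m$ colours. For an UNSAT step $j$, let $X^j_i$ be the sum of $P^j_{i'}$ over all $i'\ne i$ that have the same colour as $i$. Conditioning on the colour of $i$ and using (2),
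$$\mathbb E\big[2^{X^j_i/2}\big]=\prod_{i'\ne i}\Big(1+\frac{2^{P^j_{i'}/2}-1}m\Big)\le\exp\Big(s+\frac b{16}\Big)\le2^{2s+b/8}.$$
By Markov's inequality,
$$\Pr\big[X^j_i>b/2\big]\le2^{2s-b/8}=2^{-s-\lambda}.$$
Call $i$ *bad* if $X^j_i>b/2$ at some step $j$ that is new for $i$. Each coordinate is bad with probability at most $2^{-s}\le1/s$. So some colouring has at most $n/s=m$ bad coordinates. Fix such a colouring.

Make each bad coordinate a singleton, and group the remaining coordinates by colour. This gives at most $2m$ sets. For a singleton $B$, the vector $k|_B$ is cheap at every UNSAT step by Part 1.

Let $B$ be one of the nonempty colour groups, and let $j$ be an UNSAT step. Let $j'\le j$ be the last UNSAT step that is new for some member $i$ of $B$. Every member of $B$ has the same price at steps $j'$ and $j$. Since $i$ is not bad, Part 1 gives
$$\sum_{i'\in B}P^j_{i'}=\sum_{i'\in B}P^{j'}_{i'}\le P^{j'}_i+X^{j'}_i\le b.$$
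Thus $k|_B$ is cheap at step $j$. ∎
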